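# Statistical Lower Bounds for Exact Maximum Volume Clustering with the Linear Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The *large volume principle* ranks the partitions of a sample by the volumes of their equivalence classes, and *maximum volume clustering* (MVC) implements it through a spectral approximation. In this paper, we show that replacing the approximation by the exact volume can make MVC much worse. We use the linear kernel in a fixed dimension. For hyperplanes through the origin and any positive $C^2$ density of sample directions, the largest class cannot locate a direction to accuracy $o(1/\sqrt{\ln n})$. This holds for the volume, for the margin of the normalized samples, and for every other rotation-invariant, strictly monotone size. For a symmetric mixture of two spherical Gaussians we find the limit law: the excess error has order $1/\ln n$, with the same constant for volume and normalized margin. On that mixture, exact volumes of soft responses with a fixed noise level give excess error $n^{-1/3+o(1)}$, whereas global minimizers of the soft-label approximation achieve order $1/n$.

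## 1 Introduction

Many clustering methods select the partition that a supervised learner would find easiest to explain. *Maximum margin clustering* (Xu et al., 2004) measures this ease by the margin. The *large volume principle* (Vapnik, 1982) measures it by the volume of the set of hypotheses that induce the partition.

Niu et al. (2011, 2013) built *maximum volume clustering* (MVC) on the second principle. Since exact volumes are hard to compute, they used an approximation due to El-Yaniv et al. (2008), which leads to *soft-label MVC* (SL-MVC). They also conjectured that, for large samples, the volume may reflect more of the structure of the data than the margin.

The natural way to improve MVC is therefore to approximate the volume more accurately. In this paper, we study the end point of that program, an algorithm with unlimited time that returns the class of largest exact volume. For the linear kernel and a symmetric mixture of two spherical Gaussians in a fixed dimension, we obtain the following rates in probability.

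| Criterion | Excess error |
|---|---|
| Exact volume, hyperplanes through the origin | $\Theta(1/\ln n)$ |
| Exact volume, soft responses with noise level $n^\tau$, $-1<\tau<1/5$ | $n^{-(1+\tau)/3+o(1)}$ |
| Global minimizer of SL-MVC, any parameters | $O(1/n)$ |

The principle in its original form thus needs $\exp(\Omega(1/\epsilon))$ samples for excess error $\epsilon$, while its approximation converges at the parametric rate. The obstruction for hyperplanes is general: we prove it for every smooth positive density and every rotation-invariant, strictly monotone way of measuring a class.

Section 2 describes the exact volumes. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Exact Volumes for the Linear Kernel

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of a matrix $X$. Given a positive definite $Q$, MVC uses the hypothesis space $\{\mathbf h\mid \mathbf h^\top Q\mathbf h\le1\}$. The *power* $\mathcal P(\mathbf y)$ of a partition $\mathbf y\in\{-1,+1\}^n$ is the fraction of this ellipsoid on which $\operatorname{sgn}(\mathbf h)=\mathbf y$. Equivalently, it is the probability that an $N(0,Q^{-1})$ vector has sign pattern $\mathbf y$. *Exact MVC* maximizes the power, whereas SL-MVC solves

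$$\min_{\|\mathbf h\|_2=1}\ -2\|\mathbf h\|_1+\gamma\,\mathbf h^\top Q\mathbf h,\qquad \gamma>0. \tag{1}$$

We take $Q=(XX^\top+\sigma^2I)^{-1}$, so that a hypothesis is a linear function plus noise of level $\sigma>0$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Then

$$\mathcal P(\mathbf y)=(2\pi)^{-d/2}\int e^{-G_{\mathbf y}(v)}\,dv,\qquad G_{\mathbf y}(v)=\frac{\|v\|^2}2-\sum_i\ln\Phi\Big(\frac{y_i\langle v,x_i\rangle}{\sigma}\Big). \tag{2}$$

The minimizer $v_{\mathbf y}$ of $G_{\mathbf y}$ is the most likely weight vector of the class.

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with surface measure $\omega$. The great spheres $x_i^\perp$ cut $\mathbb S$ into *cells*. Each cell is the equivalence class of normals that induce one partition. As $\sigma\to0$, $\mathcal P(\mathbf y)$ tends to the relative volume of the cell of $\mathbf y$, or to zero if there is no such cell. We recover the large volume principle for hyperplanes: choose the largest cell.

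## 3 Limits of Maximum Volume Clustering

This section gives the statistical model, the lower bounds, and the comparison with SL-MVC.

### 3.1 Basic Formulation

The samples are i.i.d., $d\ge2$ is fixed, and $k=d-1$. We write $B(w,r)$ for the open spherical cap with center $w$ and radius $r$.

**Definition 1.** A *size* is a measurable real function $\Sigma$ of nonempty open convex subsets of $\mathbb S$ that is invariant under orthogonal maps, nondecreasing under inclusion, and satisfies $\Sigma(K)<\Sigma(K')$ whenever $\overline K\subset K'\neq\mathbb S$. A *largest cell* is any cell that maximizes $\Sigma$.

The volume and the inradius are sizes. The margin of a partition of the normalized samples $x_i/\|x_i\|$ is the sine of the inradius of its cell, so both principles are covered.

**Definition 2.** Let $g$ be the density of $\pm x/\|x\|$, with a uniformly random sign. We call $g$ *smooth* if it is positive and $C^2$. It has a *valley* with axis $e\in\mathbb S$ and curvature $\kappa>0$ if, for some $g_0>0$, we have $g(u)>g_0$ whenever $\langle u,e\rangle\ne0$, and uniformly as $\langle u,e\rangle\to0$,

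$$g(u)=g_0\big(1+(\kappa+o(1))\langle u,e\rangle^2\big).$$

In the *two-Gaussian model*, $y_i^*$ is a uniform sign and $x_i\sim N(y_i^*\Delta e,I)$, with $\Delta>0$ fixed. Let $\delta(v)\in[0,\pi/2]$ be the angle between the lines spanned by $v$ and $e$. Up to exchanging the clusters, the hyperplane $v^\perp$ has excess error

$$\mathcal E(v)=\Phi(-\Delta\cos\delta(v))-\Phi(-\Delta)\sim\tfrac12\Delta\varphi(\Delta)\,\delta(v)^2\qquad(\delta(v)\to0). \tag{3}$$

### 3.2 Lower Bound for Hyperplanes

**Theorem 1.** *Let $g$ be smooth. There is a constant $C$, depending only on $g$ and $d$, such that for every size, every deterministic sequence $w_n\in\mathbb S$ and every $\epsilon>0$,*

$$\limsup_{n\to\infty}\ \Pr\Big(\text{some largest cell meets }B\big(w_n,\epsilon/\sqrt{\ln n}\big)\Big)\le C\epsilon^{k/2}.$$

The bound holds for each individual distribution. Since $w_n$ is arbitrary, it measures instability, and no deterministic bias correction can remove it. The reason is that only $O(\ln n)$ samples decide whether a large cell occurs at a given place. So few samples cannot distinguish places much closer together than $1/\sqrt{\ln n}$.

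### 3.3 Limit Law

The scale in *Theorem 1* is attained at a valley.

**Theorem 2.** *Let $g$ be smooth with a valley of axis $e$ and curvature $\kappa$, and let the size be the volume or the inradius. Choose any $\hat w$ in a largest cell, oriented so that $\langle\hat w,e\rangle\ge0$. Then, in distribution on $e^\perp$,*

$$\sqrt{2\kappa\ln n}\,\big(\hat w-\langle\hat w,e\rangle e\big)\longrightarrow N(0,I_k).$$

**Corollary 3.** *In the two-Gaussian model, for either of these two sizes,*

$$\mathcal E(\hat w)\ln n\longrightarrow\frac{\varphi(\Delta)}{2d\Delta}\,\chi^2_{d-1}$$

*in distribution. The same limit holds for $\big(d_{\mathcal H}/n-\Phi(-\Delta)\big)\ln n$, where $d_{\mathcal H}$ is the number of misclustered samples up to exchanging the clusters.*

*Proof.* In polar coordinates, $g(u)$ is proportional to $\mathbb E\cosh(\Delta\chi_d\langle u,e\rangle)$. It is smooth and has a valley with $\kappa=d\Delta^2/2$. Apply *Theorem 2* and (3). By the VC inequality, the empirical and true errors of all hyperplanes differ by $O_P(n^{-1/2})$. □

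Let $c$ be the median of this limit. If all hyperplanes of a largest class are to have excess error at most $\epsilon$ with probability $1/2$, then $n\ge\exp((c-o(1))/\epsilon)$ as $\epsilon\to0$. In this model the volume has no advantage over the normalized margin, even in the leading constant.

### 3.4 Lower Bound for Soft Responses

With positive noise, more samples take part in each comparison. The rate becomes polynomial but stays slow.

**Theorem 4.** *In the two-Gaussian model, suppose $\ln\sigma/\ln n\to\tau\in(-1,1/5)$, and let $\hat{\mathbf y}$ maximize the power. Then, in probability,*

$$\frac{\ln\delta(v_{\hat{\mathbf y}})}{\ln n}\longrightarrow-\frac{1+\tau}6.$$

*In particular, for fixed $\sigma$ the excess error is $n^{-1/3+o_P(1)}$.*

### 3.5 Soft-Label Approximation

The most likely weight vector for a soft response $\mathbf h$ is $X^\top Q\mathbf h$.

**Theorem 5.** *In the two-Gaussian model, let $\gamma,\sigma>0$ depend arbitrarily on $n$. Every global minimizer $\mathbf h$ of (1) satisfies $\delta(X^\top Q\mathbf h)=O_P(n^{-1/2})$, so its excess error is $O_P(1/n)$.*

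*Proof.* For $w\in\mathbb S$ put

$$\mathbf b_w=\frac{Xw}{\|Xw\|},\qquad \lambda(w)=\frac{\|Xw\|^2}{\|Xw\|^2+\sigma^2},\qquad r(w)=\frac{\|\mathbf b_w\|_1}{\sqrt n}.$$

By the Woodbury identity, a unit vector $\mathbf h$ satisfies

$$\sigma^2\mathbf h^\top Q\mathbf h=1-\max_w\lambda(w)\langle\mathbf h,\mathbf b_w\rangle^2,$$

with the maximum attained at $w\propto X^\top Q\mathbf h$. Thus (1) maximizes $2\|\mathbf h\|_1+\gamma\sigma^{-2}\lambda(w)\langle\mathbf h,\mathbf b_w\rangle^2$ jointly over $\mathbf h$ and $w$.

For fixed $w$, we may give $\mathbf h$ the signs of $\mathbf b_w$. A best $\mathbf h$ then lies on the arc from $\mathbf b_w$ to $\operatorname{sgn}(\mathbf b_w)/\sqrt n$, and the value is

$$\max_{0\le\theta\le\arccos r}\ 2\sqrt n\cos(\arccos r-\theta)+\gamma\sigma^{-2}\lambda\cos^2\theta .$$

This exceeds $2\sqrt n$, so $X^\top Q\mathbf h\neq0$ at the optimum. It is nondecreasing in $r$ and strictly increasing in $\lambda$. Hence an optimal $w$ satisfies $r(w)\ge r(e)$ or $\|Xw\|\ge\|Xe\|$.

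Put $a=\Delta\cos\delta(w)$. The population versions of $\|Xw\|^2/n$ and $r(w)$ are $1+a^2$ and $\mathbb E|N(a,1)|/\sqrt{1+a^2}$. Both have positive derivative for $a>0$; for the second this follows from $2\Phi(a)-1>2a\varphi(a)$. So both lie at least $c\,\delta(w)^2$ below their values at $e$, for some $c>0$.

The averages $n^{-1}\sum_i x_ix_i^\top$ and $n^{-1}\sum_i x_i\operatorname{sgn}\langle w,x_i\rangle$ converge at rate $O_P(n^{-1/2})$, uniformly in $w$, because halfspaces form a VC class (van der Vaart, 1998, Chapter 19). Each empirical criterion therefore differs from its population version by a function with Lipschitz constant $O_P(n^{-1/2})$. In either case, $c\,\delta(w)^2\le O_P(n^{-1/2})\,\delta(w)$. □

## 4 Related Works

The closest work in learning theory is Ben-David et al. (2009), who study the consistency of margin-based rules for finding low-density separators and rule out distribution-free rates. *Theorem 1* instead gives a rate that a largest-class rule cannot beat on any single smooth distribution. Karnin et al. (2011) study the computational complexity of maximum margin clustering. Our lower bounds do not restrict computation.

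For $d=2$, cells are spacings on a circle. The maximal spacing near a positive minimum of a density was analyzed by Barbe (1992), and the logarithmic scale in that case should be credited to the theory of spacings.

In higher dimensions, Hug et al. (2004) and Hug and Schneider (2007) obtained the shapes and logarithmic tail probabilities of large cells. Our estimates (9) follow their use of isoperimetric inequalities. Chenavier and Hemsley (2016) and Otto (2023) proved Poisson limits for extreme cells. These works concern stationary processes, in which no location is preferred. To our knowledge, the accuracy with which the largest cell locates a separator has not been determined for $d\ge3$.

Two devices in the proof of *Theorem 2* are classical. One is obtaining derivatives from the convergence of convex functions, known as Griffiths' lemma. The other is the covariance bound for associated variables (Newman, 1984).

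The proof of *Theorem 4* reduces exact MVC to a kernel estimate of a minimum density hyperplane (Pavlidis et al., 2016), with a bandwidth that is too small. *Theorem 5* is mostly a standard M-estimation argument, included for comparison. Its criterion $r(w)$ also appears in Davis et al. (2021).

## 5 Conclusions

We showed that, for the linear kernel in a fixed dimension, making the volume approximation exact can destroy the statistical efficiency of MVC. For hyperplanes, no other rotation-invariant, strictly monotone size repairs the loss. Our results do not cover graph Laplacians, growing dimension, or noise levels $n^{1/5}$ and above. *Theorem 5* concerns global minimizers of (1) without a class balance constraint, not the iterates of a particular solver.

## 6 Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

### 6.1 Local Scores

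In Sections 6.1–6.3, $g$ is smooth and the sample directions form a Poisson process $\Pi$ of intensity $ng$. We justify this replacement after *Lemma 6*. An event is *decreasing* if deleting points preserves it. Raising the intensity cannot increase the probability of such an event. Put $R=C_0\ln n/n$, with $C_0$ a large constant.

**Lemma 6.** *With probability at least $1-n^{-k-1}$, every cell has diameter at most $R$. For each fixed $s$, almost surely no cell of diameter at most $R$ has size $s$.*

*Proof.* Take a $c_1R$-net of $\mathbb S$ with $O(R^{-k})$ points. Suppose two points at distance $R$ share a cell, and let $w,w'$ be their nearest net points. Then $\Pi$ misses

$$\{u\mid\langle u,w\rangle>c_1R,\ \langle u,w'\rangle<-c_1R\},$$

which has measure at least $cR$ if $c_1$ is small. The union bound $CR^{-2k}e^{-cnR}$ gives the first claim.

For the second, condition on the number of points and cover $\mathbb S$ by finitely many central projection charts. In a chart, a small cell is a bounded set $\{z\mid y_i(\langle\xi_i,z\rangle-t_i)<0\ \forall i\}$, and the offsets $\mathbf t$ have a density given the normals $\xi_i$. Its size increases strictly as $\mathbf t$ moves in direction $\mathbf y$. By Fubini's theorem, it equals $s$ with probability zero. □

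Call the first event of *Lemma 6* the *good event*.

To return to exactly $n$ samples, keep an initial segment whose length is Poisson with mean $n-n^{2/3}$. With probability tending to one, between $0$ and $2n^{2/3}$ samples remain. They cut a chosen largest cell of the segment with probability $O(n^{2/3}R)+o(1)=o(1)$. If they do not, the maximal size is unchanged, and every largest cell of the full sample lies inside a largest cell of the segment. So it suffices to treat $\Pi$.

A *window* with center $w$ and parameter $a\ge1$ is an open set $W$ with $w\in W\subset B(w,aR)$. Its *score* is

$$Z(W)=\max\{\Sigma(K\cap B(w,(a+1)R))\mid K\text{ is a cell meeting }W\}.$$

The event $\{Z(W)>s\}$ is decreasing. It depends only on the points of $\Pi$ in the band $H_w=\{u\mid|\langle u,w\rangle|\le(a+1)R\}$. On the good event, $Z(W)$ is the largest size of a cell meeting $W$. By *Lemma 6*, every atom of $Z(W)$ has mass at most $n^{-k-1}$.

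**Lemma 7.** *Let $W,W'$ be windows with parameter $a$ whose centers span lines at angle $\rho>0$. The events $E=\{Z(W)>s\}$ and $E'=\{Z(W')>s'\}$ satisfy*

$$\Pr(E\cap E')\le\exp(Ca^2R\ln n/\rho)\Pr(E)\Pr(E').$$

*Proof.* Let $\Pi_0$ be the part of $\Pi$ lying in both bands. The cone over their intersection, within the unit ball, lies in two slabs of width $2(a+1)R$ at angle $\rho$. Thus $\Pi_0$ has mean cardinality $m\le Cn(aR)^2/\rho$. Given $\Pi_0$, the two events are independent. Since $E$ is decreasing,

$$\Pr(E\mid\Pi_0)\le\Pr(E\mid\Pi_0=\emptyset)\le e^m\Pr(E).$$

Multiply by $\Pr(E'\mid\Pi_0)$ and average. □

Fix $L_0$ so that, for $a=1$ and $\rho\ge L_0R$, the factor in *Lemma 7* is at most $n^{1/2}$. Write $Z_w=Z(B(w,R))$ and $p(w)=\Pr(Z_w>s)$.

**Lemma 8.** *For every $s$, $\ \sup_wp(w)\le C(\ln n)^{k/2}\int p\,d\omega$.*

*Proof.* Let $O_\pm$ be the rotations by angles $\pm\theta$ in a plane containing $w$, where $\theta\le(\ln n)^{-1/2}$. Put $g_\pm=g\circ O_\pm$ and $E=\{Z_w>s\}$. Write $P_f$ for the law of the Poisson process of intensity $nf$ on $H_w$. By rotation invariance, $p(O_\pm w)=P_{g_\pm}(E)$.

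Relative to $P_1$, the law $P_f$ has density $e^{n\int(1-f)}\prod_{u\in\Pi}f(u)$. The Cauchy–Schwarz inequality gives

$$P_{g_+}(E)\,P_{g_-}(E)\ge\exp\Big(-n\int_{H_w}(\sqrt{g_+}-\sqrt{g_-})^2d\omega\Big)\,P_{\sqrt{g_+g_-}}(E)^2 .$$

The exponent is $O(nR\theta^2)=O(1)$.

Since $\ln g$ is $C^2$, we have $\sqrt{g_+g_-}\le(1+C\theta^2)g$. Raising $g$ to $(1+C\theta^2)g$ adds an independent Poisson process of bounded mean on $H_w$, which is empty with probability at least $c$. As $E$ is decreasing,

$$P_{\sqrt{g_+g_-}}(E)\ge P_{(1+C\theta^2)g}(E)\ge c\,p(w).$$

Therefore $p(O_+w)+p(O_-w)\ge c\,p(w)$. Integrate as $O_+w$ ranges over $B(w,(\ln n)^{-1/2})$. □

### 6.2 Proof of Theorem 1

*Proof.* Fix $T>0$ and put $Y=R^{-k}\omega\{w\mid Z_w>s\}$. As a function of $s$, $\mathbb EY$ has jumps at most $CR^{-k}n^{-k-1}=o(1)$. Choose $s=s_n$ so that $\mathbb EY\to T$. By *Lemma 8*,

$$cTR^k\le\sup_w p(w)\le CTR^k(\ln n)^{k/2}. \tag{4}$$

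Split $\mathbb EY^2=R^{-2k}\iint\Pr(Z_w>s,Z_{w'}>s)\,d\omega\,d\omega$ according to the angle $\rho$ between the two lines.

- Pairs with $\rho\le L_0R$ contribute at most $CT$.
- Pairs with $L_0R<\rho\le R\ln^2n$ contribute at most $CT(\ln n)^{2k}n^{1/2}\sup p=o(1)$, by *Lemma 7* and (4).
- The other pairs contribute at most $(1+o(1))T^2$, by *Lemma 7*.

Chebyshev's inequality yields $\Pr(Y=0)\le C/T+o(1)$.

Let $D\subset\mathbb S$ be a deterministic Borel set, and let $D^+$ be its $R$-neighborhood. Suppose that the good event holds, that $Y>0$, and that a largest cell meets $D$. This cell has size above $s$, so $Z_w>s$ throughout a cap of radius $R$ in $D^+$. By Markov's inequality,

$$\Pr(\text{a largest cell meets }D)\le\frac CT+CR^{-k}\int_{D^+}p\,d\omega+o(1). \tag{5}$$

If $\omega(D^+)\le\beta(\ln n)^{-k/2}$, then (4) and the choice $T=\beta^{-1/2}$ give

$$\Pr(\text{a largest cell meets }D)\le C\sqrt\beta+o(1). \tag{6}$$

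For the cap in the theorem we can take $\beta=C\epsilon^k$. □

### 6.3 Proof of Theorem 2

We first compare the probabilities of large scores at different places.

Parametrize a neighborhood of $e$ by $z\mapsto(e+Rz)/\|e+Rz\|$, with $z\in e^\perp=\mathbb R^k$. For a unit vector $\xi\in\mathbb R^k$, the normal $(\xi-Rte)/\sqrt{1+R^2t^2}$ corresponds to the hyperplane $\langle\xi,z\rangle=t$, and $d\omega=R(1+R^2t^2)^{-d/2}\,dt\,d\xi$. On bounded parts of the chart, $\Sigma=(1+o(1))R^\alpha\Sigma_0$ uniformly, where $\Sigma_0$ is the Euclidean volume ($\alpha=k$) or inradius ($\alpha=1$).

For a symmetric $k\times k$ matrix $\Theta$, let $P_\Theta$ be the Poisson law with intensity

$$C_0g_0\,(\ln n)\exp(\xi^\top\Theta\xi)\,dt\,d\xi .$$

Under $P_\Theta$, a convex body $K$ is uncut with probability $n^{-\Lambda_\Theta(K)}$, where

$$\Lambda_\Theta(K)=C_0g_0\int\operatorname{width}_K(\xi)\exp(\xi^\top\Theta\xi)\,d\xi .$$

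Let $K_*$ be the centered ball with $\Lambda_0(K_*)=k$. Its radius is below $1/4$ because $C_0$ is large. Write thresholds as $s_n=R^\alpha\Sigma_0(\lambda_nK_*)$, with $\lambda_n=0$ if $s_n\le0$. Call them *critical* if $\lambda_n\to1$.

For $\langle w,e\rangle\ge0$, let $O_w$ be the rotation in the plane of $e$ and $w$ that takes $e$ to $w$.

**Lemma 9.** *Let $W_n$ be windows with center $e$ and fixed parameter $a$, and put $q(w)=\Pr(Z(O_wW_n)>s_n)$.*

*(a) If $q(e)\le n^{-k+o(1)}$ and $\sup q\ge n^{-k-o(1)}$, the thresholds are critical.*

*(b) For critical thresholds, $q(e)=n^{-k+o(1)}$, and $q(w)\le2q(e)\,n^{-c\delta(w)^2}$ for all $w$. For each fixed $A$, uniformly over $\delta(w)\le A/\sqrt{\ln n}$,*

$$q(w)/q(e)=n^{-\kappa\delta(w)^2}+o(1).$$

*Proof.* Let $E_n=\{Z(W_n)>s_n\}$. This event depends only on hyperplanes meeting the centered ball $K_1$ of radius $a+2$.

*Step 1: comparison with $P_\Theta$.* Write $w=e\cos\delta+\zeta\sin\delta$, with $\zeta$ a unit vector of $e^\perp$. On the relevant hyperplanes, $O_w^{-1}\Pi$ has intensity $C_0(\ln n)\,g(O_w\xi)\exp(O(R))$. Also $\langle O_w\xi,e\rangle=-\langle\xi,\zeta\rangle\sin\delta$. Since $E_n$ is decreasing, the valley condition gives, as $\delta\to0$,

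$$P_{\Theta_+}(E_n)\le q(w)\le P_{\Theta_-}(E_n),\qquad\Theta_\pm=\kappa\delta^2\zeta\zeta^\top\pm(o(\delta^2)+CR)I. \tag{7}$$

By compactness, $g(u)\ge g_0(1+c\langle u,e\rangle^2)$ everywhere. So for all $w$ and every sufficiently small $c>0$,

$$q(w)\le P_{c\delta^2\zeta\zeta^\top-CRI}(E_n). \tag{8}$$

*Step 2: an extremal problem.* Let $J(\Theta)$ be the minimum of $\Lambda_\Theta(K)$ over convex bodies with $\Sigma_0(K)\ge\Sigma_0(K_*)$. It is attained by the Blaschke selection theorem. Urysohn's inequality states that balls uniquely minimize the mean width at a given volume (Schneider, 2014). The same is immediate at a given inradius. Hence $J(0)=k$, and suitably translated minimizers $K_\Theta$ converge to $K_*$ as $\Theta\to0$. Consequently

$$\Lambda_\Theta(K_*)\ge J(\Theta)\ge\Lambda_0(K_*)+(\Lambda_\Theta-\Lambda_0)(K_\Theta)=\Lambda_\Theta(K_*)+o(\|\Theta\|).$$

The spherical average of $\xi^\top\Theta\xi$ is $\operatorname{tr}\Theta/k$, so

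$$J(\Theta)=k+\operatorname{tr}\Theta+o(\|\Theta\|).$$

*Step 3: rough bounds.* For fixed $\lambda\in(0,2]$, uniformly over bounded $\Theta$,

$$\begin{aligned}\lambda_n\le\lambda&\ \Longrightarrow\ P_\Theta(E_n)\ge n^{-\lambda\Lambda_\Theta(K_*)-o(1)},\\ \lambda_n\ge\lambda&\ \Longrightarrow\ P_\Theta(E_n)\le n^{-\lambda J(\Theta)+o(1)}.\end{aligned} \tag{9}$$

For the first bound, leave a centered ball slightly larger than $\lambda K_*$ uncut.

For the second, fix $0<\lambda''<\lambda'<\lambda$. On $E_n$, some convex body in $K_1$ with $\Sigma_0\ge\Sigma_0(\lambda'K_*)$ has an uncut interior. Such bodies form a compact family. Each contains in its interior a body with $\Sigma_0\ge\Sigma_0(\lambda''K_*)$, and the same inner body serves for all nearby members. Thus one of finitely many fixed inner bodies is uncut, and $P_\Theta(E_n)\le Cn^{-\lambda''J(\Theta)}$. Let $\lambda''\uparrow\lambda$.

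If $\lambda_n\le\lambda<1$ along a subsequence, then (7) and (9) give $q(e)\ge n^{-\lambda k-o(1)}$. If $\lambda_n\ge\lambda>1$, then (8) and (9) give $\sup q\le n^{-\lambda k+o(1)}$. This proves (a). The same bounds give $q(e)=n^{-k+o(1)}$ for critical thresholds.

*Step 4: convexity.* The likelihood ratio formula reads

$$P_\Theta(E_n)=n^{\Lambda_0(K_1)-\Lambda_\Theta(K_1)}\;\mathbb E_0\Big[1_{E_n}\exp\sum_i\xi_i^\top\Theta\xi_i\Big],$$

where the sum is over hyperplanes meeting $K_1$. The logarithm of the expectation is convex in $\Theta$. Let $\psi(\Theta)=O(\|\Theta\|^2)$ be $\Lambda_\Theta(K_1)$ minus its affine part at zero. Then

$$F_n(\Theta)=\frac1{\ln n}\ln\frac{P_\Theta(E_n)}{P_0(E_n)}+\operatorname{tr}\Theta+\psi(\Theta)$$

is convex and vanishes at zero.

Fix $\eta>0$, and let the thresholds be critical. By Steps 2 and 3, for small fixed $\epsilon$ and large $n$ we have $F_n\le\eta\epsilon$ on $\|\Theta\|=\epsilon$. Convexity gives $F_n(\Theta)\le\eta\|\Theta\|$ for $\|\Theta\|\le\epsilon$, and also $F_n(\Theta)\ge-F_n(-\Theta)$. Therefore

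$$\Big|\ln\frac{P_\Theta(E_n)}{P_0(E_n)}+(\operatorname{tr}\Theta)\ln n\Big|\le2\eta\|\Theta\|\ln n\qquad(\|\Theta\|\le\epsilon).$$

Substitute the matrices in (7) and (8), using $R\ln n\to0$. This proves (b). □

*Proof of Theorem 2.* The thresholds of Section 6.2 are critical by (4) and *Lemma 9(a)*. By (4), (5) and *Lemma 9(b)*, a largest cell meets $\{\delta\ge A/\sqrt{\ln n}\}$ with probability at most

$$C/T+CT\int_{\|z\|\ge A/2}\exp(-c\|z\|^2)\,dz+o(1). \tag{10}$$

This is arbitrarily small if we choose $T$ and then $A$ large.

Fix $A$ and a large $L$. Let $W_n$ be the image of the cube $(-L/2,L/2)^k$ in our chart. Let $w_1,\dots,w_N$ be the images of the points of $(L+L_0+1)\mathbb Z^k$ that fall in $B(e,A/\sqrt{\ln n})$, so that $N=n^{k+o(1)}$. Call the windows $O_{w_j}W_n$ *blocks*.

In the chart, each block is within $o(1)$ of a translate of the cube. Distinct blocks are therefore at spherical distance at least $L_0R$. The part of the cap outside the blocks has an $R$-neighborhood of measure at most $CA^kL^{-1}(\ln n)^{-k/2}$. By (6), a largest cell meets that part with probability at most

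$$C\sqrt{A^k/L}+o(1). \tag{11}$$

For $t>0$ let $s_n(t)=\inf\{s\mid N\Pr(Z(W_n)>s)\le t\}$. The bound on atoms gives $N\Pr(Z(W_n)>s_n(t))\to t$, so these thresholds are critical.

Let $U\subset\mathbb R^k$ be a finite union of boxes. Say that block $j$ belongs to $U$ if $\sqrt{\ln n}\,(w_j-\langle w_j,e\rangle e)\in U$. Let $E_j$ be the event that its score exceeds $s_n(t)$ if it belongs to $U$, and $s_n(t')$ otherwise. *Lemma 9(b)* and a Riemann sum give

$$\sum_j\Pr(E_j)\to t\,\nu(U)+t'\nu(U^c),\qquad\nu(dz)=\frac{1\{\|z\|\le A\}\exp(-\kappa\|z\|^2)\,dz}{\operatorname{vol}\{\|z\|\le A\}}.$$

We next show that $\sum_{i<j}\operatorname{Cov}(1_{E_i},1_{E_j})\le o(1)$. For centers farther apart than $R\ln^2n$, *Lemma 7* bounds the covariance by $o(1)\Pr(E_i)\Pr(E_j)$. There are $n^{k+o(1)}$ other pairs. For such a pair, cover each block by boundedly many caps of radius $R$ centered in it. On the good event, $E_i\cap E_j$ forces a score above the relevant threshold in one cap from each block. By *Lemmas 7* and *9(b)*,

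$$\Pr(E_i\cap E_j)\le n^{1/2-2k+o(1)}+n^{-k-1}.$$

These terms sum to $o(1)$ because $k\ge1$.

The Harris inequality states that bounded decreasing functions of a Poisson process have nonnegative covariance (Last & Penrose, 2017, Theorem 20.4). Both $1_{\cup_{i<j}E_i}$ and $\sum_{i<j}1_{E_i}-1_{\cup_{i<j}E_i}$ are decreasing, so

$$0\le\operatorname{Cov}(1_{E_j},1_{\cup_{i<j}E_i})\le\sum_{i<j}\operatorname{Cov}(1_{E_j},1_{E_i}).$$

Induction on $j$ gives $\Pr(\cap_jE_j^c)=\prod_j\Pr(E_j^c)+o(1)$. Let $M$ and $M'$ be the largest scores of the blocks that do and do not belong to $U$. Then

$$\Pr\big(M\le s_n(t),\ M'\le s_n(t')\big)\to\exp\big(-t\,\nu(U)-t'\nu(U^c)\big).$$

Under the nonincreasing map $x\mapsto\inf\{t\mid s_n(t)<x\}$, the pair $(M,M')$ thus converges to independent exponential variables with rates $\nu(U)$ and $\nu(U^c)$. Hence

$$\liminf\Pr(M>M')\ge\nu(U)/\nu(\mathbb R^k).$$

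Suppose that $M>M'$, that the good event holds, and that the events bounded in (10) and (11) do not occur. Then every largest cell, up to sign, lies in a block belonging to $U$. Its rescaled points are within $o(1)$ of $U$. Let $L\to\infty$ and then $A\to\infty$, and approximate any open set from inside by such $U$. The portmanteau theorem gives a limit law with density proportional to $\exp(-\kappa\|z\|^2)$. □

### 6.4 Proof of Theorem 4

*Proof.* All statements below hold with probability tending to one.

*Step 1: reduction to an empirical process.* Since $0\le(-\ln\Phi)''\le1$, the Hessian of $G_{\mathbf y}$ lies between $I$ and $(1+\sigma^{-2}\sum_i\|x_i\|^2)I$. By (2), uniformly in $\mathbf y$,

$$G_{\mathbf y}(v_{\mathbf y})\le-\ln\mathcal P(\mathbf y)\le G_{\mathbf y}(v_{\mathbf y})+C\ln n.$$

Thus $v_{\hat{\mathbf y}}$ minimizes $G=\min_{\mathbf y}G_{\mathbf y}$ to within $C\ln n$. Write $v=\sigma w/b$, with $w\in\mathbb S$ and $b>0$, and put $\ell(t)=-\ln\Phi(|t|)$. Then

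$$G=\frac{\sigma^2}{2b^2}+S(w,b),\qquad S(w,b)=\sum_i\ell(\langle w,x_i\rangle/b).$$

The density of $\langle w,x\rangle$ is even, has a bounded second derivative, and equals $\varphi(\Delta\cos\delta)$ at zero, where $\delta=\delta(w)$. Hence, with $c_j=\int\ell^j$,

$$\mathbb ES=c_1nb\,\varphi(\Delta\cos\delta)+O(nb^3).$$

Put

$$b_*=\Big(\frac{\sigma^2}{c_1n\varphi(\Delta)}\Big)^{1/3},\qquad m=nb_*,\qquad G_*=\frac{3\sigma^2}{2b_*^2},\qquad N=\frac{m^{-1/4}}{b_*}.$$

Then $G_*\asymp m=n^{2(1+\tau)/3+o(1)}$ and $N=n^{(1-5\tau)/6+o(1)}$. Both exponents are positive, and $nb_*^3=\sqrt m/N^2=o(\sqrt m)$. For $b_*/2\le b\le2b_*$, the difference $\mathbb EG-G_*$ is, up to $o(\sqrt m)$, between two positive constant multiples of $m\big(\delta^2+(b/b_*-1)^2\big)$.

*Step 2: upper bound.* On this range of $b$, the summands of $S$ are bounded, $\operatorname{Var}S=O(m)$, and $S$ has a polynomially bounded Lipschitz constant. Bernstein's inequality on an $n^{-C}$-net gives $\sup|S-\mathbb ES|\le C\sqrt{m\ln n}$.

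Outside the range, $G\ge(4/3-o(1))G_*$. For small $b$ this follows from the first term of $G$, and for large $b$ from $S(w,b)\ge S(w,2b_*)$. So the point $(w,b)$ representing $v_{\hat{\mathbf y}}$ satisfies

$$\delta^2+(b/b_*-1)^2\le C\sqrt{(\ln n)/m}. \tag{12}$$

*Step 3: values in a small cap.* Fix $0<\beta<\beta'<1$, and put $s^2=c_2m\varphi(\Delta)$. For $\delta=o(1)$ we have $\operatorname{Var}S(w,b_*)\sim s^2$. Consider the region

$$\delta\le b_*N^\beta,\qquad|b/b_*-1|\le1/\ln n.$$

It has a $(b_*/\ln n)$-net, coordinatewise in $w$ and $b$, consisting of $N^{k\beta+o(1)}$ points with $b=b_*$. Bernstein's inequality gives $S-\mathbb ES\ge-s\sqrt{(2k\beta+o(1))\ln N}$ on this net.

Join a point of the region to its net point by a constant-speed path on $[0,1]$. Along it, the derivative of a summand is at most $C|\ell'(t)|(\|x\|+|t|)/\ln n$, where $t=\langle w,x\rangle/b$. The increment of $S$ therefore has variance at most $Cm/\ln^2n$. Bernstein's inequality on an $n^{-C}$-net bounds all centered increments by $C(\sqrt{m/\ln n}+\ln n)=o(s)$. Throughout the region,

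$$G\ge G_*-s\sqrt{(2k\beta+o(1))\ln N}. \tag{13}$$

*Step 4: values in a larger cap.* Choose $M=N^{k\beta'-o(1)}$ directions in $B(e,b_*N^{\beta'})$ with pairwise angles at least $b_*\ln n$. At these directions, with $b=b_*$, we have $\mathbb EG=G_*+o(s)$.

Two projections of $x$ at angle $\rho$ have joint density at most $C/\rho$. The covariance of the corresponding sums is at most $Cnb_*^2/\rho$, so their correlation is at most $C/\ln n$.

We use Proposition 2.1 of Chernozhukov et al. (2017). For $n$ i.i.d. centered vectors in $\mathbb R^M$ whose coordinates have unit variance and are bounded by $K$, it says that the normalized sum and the Gaussian with the same covariance assign probabilities to any rectangle that differ by at most $C(K^2\ln^7(nM)/n)^{1/6}$. Here $K^2/n=O(1/m)$, so this error tends to zero.

By Slepian's inequality, $M$ standard Gaussians with correlations at most $o(1)$ have minimum at most $-\sqrt{(2-o(1))\ln M}$. Hence

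$$\min G\le G_*-s\sqrt{(2k\beta'-o(1))\ln N}. \tag{14}$$

The gap between (13) and (14) is much larger than $\ln n$. So $v_{\hat{\mathbf y}}$ lies outside the region of Step 3. By (12) its value of $b$ is within the range of that region, and therefore $\delta(v_{\hat{\mathbf y}})>b_*N^\beta$. Letting $\beta\uparrow1$ and using (12) again, we obtain

$$\delta(v_{\hat{\mathbf y}})=m^{-1/4}n^{o_P(1)}=n^{-(1+\tau)/6+o_P(1)}.\qquad\square$$
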